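\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,total={6.5in,10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\renewcommand{\theassumption}{A.\arabic{assumption}}
\renewcommand{\thelemma}{B.\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Local Projection Inference with Factors of Arbitrary Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that a local projection coefficient can be estimated at the parametric rate in a large dynamic factor model, without sparse coefficients and without any condition on the strength of the factors. The number of controls $N$ may be any fixed multiple of the sample size $T$. We construct a confidence interval that is uniformly valid whether or not the data have a sparse or a factor structure, and whose length is of order $T^{-1/2}$ when they have either. In a benchmark model with $r$ factors of strength at least $\ell$, we prove that the minimax rate for every $N$ is $\min\{1,T^{-1/2}[1+N/(T(1+\ell)^2)]^r\}$. The condition $N=O(T)$ is therefore also necessary.
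\end{abstract}

\section{Introduction}

In this paper, we determine when impulse responses from high-dimensional local projections (LPs) can be estimated at rate $\sqrt T$ if the controls are driven by latent factors of unknown strength. LPs, due to Jord\`a (2005), express each response as a single regression coefficient. Under recursive identification, the shock is the part of the policy variable that the observed controls do not explain (Plagborg-M{\o}ller and Wolf, 2021). With a macroeconomic database and several lags, these controls easily outnumber the observations.

Adamek, Smeekes and Wilms (2024) obtain uniformly valid inference in this setting from the desparsified lasso, provided that the LP and the regression of the shock variable on the controls are both weakly sparse. They also document the limits of this approach. In a dynamic factor model (DFM) calibrated to FRED-MD, their 95\% intervals cover about 70\% of the time at short horizons. Coverage improves considerably in a sparse calibration, although the two calibrations do not differ much. This calls for inference that is valid and accurate whatever the loadings are.

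Later work on LPs relaxes sparsity in other directions. Cha (2026) allows polynomially decaying coefficients, Dettaa and Wang (2024) place the sparsity on an underlying vector autoregression (VAR), and Gao, Liu and Peng (2026) treat long horizons. Methods designed for factor models instead estimate the factors first. Bai and Ng (2006) assume that the factor eigenvalues are of order $N$, and the bias corrections of Jiang, Uematsu and Yamagata (2025) need order $N^a$ with $a>1/2$. Hansen and Liao (2019) combine factors with sparsity and leave weak factors as an open problem. Fan and Liao (2022) allow the number of factors to be overstated, but the factors that are present must be estimable. Yet below the threshold of Baik, Ben Arous and P\'ech\'e (2005), principal components are asymptotically unrelated to the factors (Onatski, 2012). Such a factor can make both the lasso-based and the factor-augmented LP inconsistent, as Example~\ref{ex:weak} shows. For some other targets in factor models, robustness to weak factors is known to rule out accurate inference (Zhu, 2019).

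We show that the LP coefficient escapes this difficulty. First, for $N=O(T)$, we give a confidence interval whose validity requires neither sparsity nor factors (Theorem~\ref{thm:cover}). Second, its length and the error of the associated estimator are $O_p(T^{-1/2})$ uniformly over DFMs (Theorem~\ref{thm:length}). The factors may be strong, weak, undetectable or absent, in any combination. The idiosyncratic components may have unknown variances, serial correlation and sparse cross-correlation. The same interval has this length in sparse models. Third, in a serially independent benchmark model, we find the minimax rate for every dimension and factor strength, with no logarithmic gap (Theorem~\ref{thm:minimax}). When strength is unrestricted and $N>T$, each additional factor multiplies the error by the order of $N/T$. To our knowledge, neither the uniform $\sqrt T$ rate nor this minimax rate was known, even for independent data.

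Our approach builds on several existing ideas. Kong and Valiant (2018) estimate explained variance from independent data by replacing an inverse covariance matrix with a polynomial that has an unbiased estimator. They obtain consistency and corresponding lower bounds for unstructured covariance matrices; see Lu (2026) for linear functionals in the unstructured case. A low-degree polynomial inverts a matrix exactly when it has few distinct eigenvalues, a fact familiar from conjugate gradients (Hestenes and Stiefel, 1952). We show that every DFM can be brought close to this form by a preconditioner related to the estimator of Fan, Liao and Mincheva (2013), and that a suitable polynomial can be learned even when the eigenvalues cannot. We estimate a bound on the remaining bias, in the spirit of Nickl and van de Geer (2013) and Liu, Mukherjee and Robins (2020), and studentize across batches as in Ibragimov and M\"uller (2010). Our lower bound combines moment matching with the bidiagonalization of Golub and Kahan (1965), which Silverstein (1985) applied to Gaussian matrices.

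Section~\ref{sec:model} describes the model, the procedure and its properties. Section~\ref{sec:minimax} gives the minimax rates, and Section~\ref{sec:conclusion} closes the paper. The assumptions are in Appendix~A and the proofs in Appendix~B.

We write $\norm{\cdot}$ for the Euclidean or spectral norm, $\norm{\cdot}_F$ for the Frobenius norm, $\norm{\cdot}_{\max}$ for the largest absolute entry, and $\preceq$ for the positive semidefinite order. Statements in probability refer to $T\to\infty$ and are uniform over the models that satisfy the stated assumptions.

\section{Local Projections with Latent Factors}\label{sec:model}

For a given horizon $h$, consider the linear projection
\begin{equation}\label{eq:LP}
y_{t+h}=\phi x_t+\beta'w_t+u_{h,t},\qquad t=1,\dots,T.
\end{equation}
Here $x_t$ is the shock variable. The vector $w_t\in\R^N$ contains the current values of the variables ordered before $x_t$, and $K$ lags of all variables. All variables have mean zero. Our target is $\phi$, the same parameter as in Adamek et al.\ (2024). It conditions on observed variables, so with weak factors it differs from the coefficient of a regression on the latent factors.

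Let $Y_t=(y_{t+h},x_t)'$, $\Sigma=\E w_tw_t'$ and $S=\E w_tY_t'$. Then
\[
\phi=\Omega_{12}/\Omega_{22},\qquad \Omega=\E Y_tY_t'-S'\Sigma^{-1}S .
\]

\begin{example}[Dynamic factor model]\label{ex:DFM}
Let the observed series be $z_t=\Lambda f_t+e_t$, where the $r$ factors follow a stable VAR and the entries of $e_t$ are independent stable autoregressions, independent of the factors. This is the model of Adamek et al.\ (2024, Section~3.2). Since $w_t$ is a subvector of $(z_t',\dots,z_{t-K}')'$,
\begin{equation}\label{eq:LD}
\Sigma=L+D,\qquad \operatorname{rank}L\le R,\qquad D\text{ has at most $d$ nonzero entries per row},
\end{equation}
with $R=r(K+1)$ and $d=K+1$. The eigenvalues of $\Lambda'\Lambda$ measure the strength of the factors. We only require the rows of $\Lambda$ to be bounded.
\end{example}

\begin{example}[An undetectable factor]\label{ex:weak}
Let $N=2T$, $w_{t,j}=N^{-1/2}f_t+e_{t,j}$ and $Y_t=(f_t,f_t)'+u_t$, where all entries of $f_t,e_t,u_t$ are i.i.d.\ standard normal. Then $\phi=1/3$. The sample covariances of the controls with $Y_t$ are uniformly $O_p(\sqrt{\log T/T})$. With penalties above a large multiple of this order, neither lasso regression selects a control. The desparsified lasso then equals the regression of $y_{t+h}$ on $x_t$ alone and converges to $1/2$. The factor has strength $1<\sqrt{N/T}$, so the first principal component is asymptotically orthogonal to it (Benaych-Georges and Nadakuditi, 2012). The factor-augmented LP therefore also converges to $1/2$.
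\end{example}

\subsection{Local Projection Estimation}

We do not try to estimate the coefficients $\Sigma^{-1}S$ consistently. We instead construct estimates that are nearly unbiased, and whose noise averages out in $\Omega$.

Fix integers $R,d,k\ge1$ and $J\ge2$, and a constant $\kappa$. The first $\lfloor T/2\rfloor$ dates form a training sample. The remaining dates are divided into $(J+1)(2k+2)$ consecutive folds of the largest possible common length $n$, each preceded by $\lceil\sqrt T\rceil$ unused dates. The folds are grouped, in order, into batches $0,1,\dots,J$ of $2k+2$ folds each.

\medskip\noindent\emph{Step 1: preconditioning.}
Let $\hat\Sigma$ be the sample second moment matrix of $w_t$ in the training sample. Let $(\hat L,\hat D)$ minimize $\norm{\hat\Sigma-L-D}_{\max}$ over the pairs described in Assumption~\ref{ass:factor}. Given the eigenpairs $(\lambda_i,q_i)$ of $\hat D^{-1/2}\hat\Sigma\hat D^{-1/2}$, set
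\[
M=\hat D^{1/2}\Big(I+\sum_{i:\lambda_i>\kappa}(\lambda_i-1)q_iq_i'\Big)\hat D^{1/2},\qquad \tilde w_t=M^{-1/2}w_t .
\]
Let $\hat B$ be any estimate of $\Sigma^{-1}S$ from the training sample, such as the lasso or simply zero. Put $\Theta_0=M^{1/2}\hat B$ if $\norm{M^{1/2}\hat B}_F\le\kappa$, and $\Theta_0=0$ otherwise.

\medskip\noindent\emph{Step 2: gradient steps.}
Within a batch, define
\[
G_i(\Theta)=\frac1n\sum_{t\in\text{fold }i}\tilde w_t(Y_t-\Theta'\tilde w_t)'.
\]
For step sizes $\eta\in[0,\kappa]^k$, iterate $\Theta_i=\Theta_{i-1}+\eta_iG_i(\Theta_{i-1})$ for $i=1,\dots,k$, and call the result $\Theta^a$. Obtain $\Theta^b$ in the same way from folds $k+1,\dots,2k$, again starting at $\Theta_0$. Then compute
\begin{align*}
\hat\Omega(\eta)&=\frac1n\sum_{t\in\text{fold }2k+1}(Y_t-\Theta^{a\prime}\tilde w_t)(Y_t-\Theta^{b\prime}\tilde w_t)',\\
\hat b(\eta)&=\tr\big[G_{2k+1}(\Theta^a)'G_{2k+2}(\Theta^b)\big].
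\end{align*}

\noindent\emph{Step 3: choice of step sizes.}
Let $\hat\eta$ minimize $\hat b(\eta)$ over $[0,\kappa]^k$ in batch $0$. Let $\hat\Omega_j$ and $\hat b_j$ be the values of $\hat\Omega(\hat\eta)$ and $\hat b(\hat\eta)$ in batch $j$. The estimator is
\[
\hat\phi=\sum_{j=1}^J\hat\Omega_{j,12}\Big/\sum_{j=1}^J\hat\Omega_{j,22}.
\]

To see why this works, let
\[
A=M^{-1/2}\Sigma M^{-1/2},\qquad \Delta=\Theta_0-M^{1/2}\Sigma^{-1}S,\qquad p_\eta(x)=\prod_{i=1}^k(1-\eta_ix).
\]
The statistics in Step~2 are affine in the sample moments of each fold, and the folds are nearly independent. Their means are therefore essentially their values at the population moments. At those moments, step $i$ multiplies the coefficient error by $I-\eta_iA$, so the two values are
\begin{equation}\label{eq:pop}
\Omega+\Delta'A\,p_\eta(A)^2\Delta\qquad\text{and}\qquad b(\eta)=\norm{A\,p_\eta(A)\Delta}_F^2 .
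\end{equation}
If $A\succeq I/\kappa$, the bias of $\hat\Omega(\eta)$ has norm at most $\kappa b(\eta)$, a quantity that we can estimate at rate $\sqrt T$.

Under \eqref{eq:LD}, all but a bounded number of the eigenvalues of $A$ are close to one. One step with $\eta_i=1/\lambda$ for each exceptional eigenvalue $\lambda$, and one with $\eta_i=1$, make $b(\eta)$ negligible. Step~3 does nearly as well without estimating those eigenvalues. The reason is that an error in a step size matters only to the extent that it increases $b(\eta)$.

\subsection{Local Projection Inference}

For a candidate value $\varphi$, define
\[
X_j^\pm(\varphi)=\pm\frac{\hat\Omega_{j,12}-\varphi\,\hat\Omega_{j,22}}{\sqrt{1+\varphi^2}}-\kappa\hat b_j,\qquad j=1,\dots,J,
\]
with sample means $\bar X^\pm(\varphi)$ and sample standard deviations $s^\pm(\varphi)$. Let $t_\alpha$ be the $1-\alpha/2$ quantile of Student's distribution with $J-1$ degrees of freedom. We accept $\varphi$ if
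\begin{equation}\label{eq:accept}
\bar X^\pm(\varphi)\le t_\alpha\, s^\pm(\varphi)/\sqrt J+T^{-11/20}\qquad\text{for both signs}.
\end{equation}
The last term is $o(T^{-1/2})$ and protects against degenerate variances. The interval $CI(\alpha)$ is the smallest one that contains $\hat\phi$ and all accepted values.

The assumptions are stated in Appendix~A. Assumption~\ref{ass:DGP} asks that the data, after standardization, form a short-memory linear process with light-tailed innovations. Gaussianity is not required. Assumption~\ref{ass:reg} bounds $N/T$ and the individual variances. It also bounds the smallest eigenvalue of $\Sigma$ and the variance of the shock away from zero. Neither assumption imposes sparsity or factors, and the largest eigenvalue of $\Sigma$ may be of order $N$.

\begin{theorem}\label{thm:cover}
There is a $\kappa_0$, depending only on the constant $C_0$ of Appendix~A, with the following property. For any fixed $\kappa\ge\kappa_0$, $R$, $d$, $k$, $J$ and $\alpha\in(0,1)$, and any initial estimator $\hat B$,
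\[
\liminf_{T\to\infty}\ \inf\ \P\big(\phi\in CI(\alpha)\big)\ge1-\alpha ,
\]
where the infimum is over all models that satisfy Assumptions~\ref{ass:DGP} and~\ref{ass:reg}.
\end{theorem}

Structure matters only for the length of the interval. Assumption~\ref{ass:factor} is condition \eqref{eq:LD}, with a well-conditioned $D$ whose pattern of zeros is unknown. It restricts the controls alone, so the shock variable and the response may depend on them through arbitrary dense coefficients. It does not require $L$ and $D$ to be separately identified.

\begin{theorem}\label{thm:length}
Let Assumptions~\ref{ass:DGP} and~\ref{ass:reg} hold, and let $\kappa\ge\kappa_0$. Suppose that at least one of the following holds:
\begin{enumerate}
\item[(a)] Assumption~\ref{ass:factor} holds and $k\ge 2R+8Rd+1$;
\item[(b)] $\norm{\Sigma^{1/2}(\hat B-\Sigma^{-1}S)}_F^2=O_p(T^{-1/2})$.
\end{enumerate}
Then $|\hat\phi-\phi|$ and the length of $CI(\alpha)$ are both $O_p(T^{-1/2})$.
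\end{theorem}

Part (a) covers Example~\ref{ex:DFM} uniformly over the loadings, and it covers Example~\ref{ex:weak}. Only an upper bound on the number of factors is needed. Part (b) asks for the order of prediction accuracy on which inference with the desparsified lasso rests. With a lasso estimate as $\hat B$, a single interval thus serves both kinds of model, and it keeps its coverage when neither is correct.

\section{Minimax Rates}\label{sec:minimax}

We now let $N$ be arbitrary. Let $\mathcal M(N,r,\ell)$ be the set of models in which
\begin{equation}\label{eq:bench}
w_t=\Lambda f_t+e_t,\qquad Y_t=\Lambda_Yf_t+u_t ,
\end{equation}
where $f_t\sim N(0,I_r)$, $e_t\sim N(0,I_N)$ and $u_t\sim N(0,U)$ are mutually and serially independent, and
\[
\Lambda'\Lambda\succeq\ell I_r,\qquad U\succeq I_2,\qquad \Var(Y_t)\preceq3I_2 .
\]
This is a DFM in which the response reacts with a delay of $h$ periods. Further lags are redundant, so $\phi$ is the recursively identified response for every lag length. Taking $\ell=0$ leaves the strength of the factors unrestricted. Define
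\[
\psi=\min\bigg\{1,\ \frac1{\sqrt T}\Big(1+\frac{N}{T(1+\ell)^2}\Big)^{r}\bigg\}.
\]

\begin{theorem}\label{thm:minimax}
Fix $r\ge1$.
\begin{enumerate}
\item[(a)] There is an estimator $\tilde\phi$, depending on $r$ and $\ell$, such that $\tilde\phi-\phi=O_p(\psi)$ uniformly over $N\ge r$, $\ell\ge0$ and $\mathcal M(N,r,\ell)$.
\item[(b)] There are $c>0$ and $T_0$, depending only on $r$, such that for all $T\ge T_0$, $N\ge r$ and $\ell\ge0$, every estimator $\tilde\phi$ satisfies
\[
\sup_{\mathcal M(N,r,\ell)}\P\big(|\tilde\phi-\phi|\ge c\psi\big)\ge1/4 .
\]
\end{enumerate}
\end{theorem}

For $\ell=0$, the rate $\sqrt T$ is attainable if and only if $N=O(T)$, and uniform consistency is attainable if and only if $N=o(T^{1+1/(2r)})$. In this case, the models used for the lower bound satisfy every assumption of Appendix~A except the bound on $N/T$, with $C_0$ depending only on $r$. That bound therefore cannot be relaxed in Theorem~\ref{thm:length}(a). For general $\ell$, the rate $\sqrt T$ is attainable exactly when $1+\ell$ is at least of order $\sqrt{N/T}$.

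The estimator in part (a) uses no sample splitting. Ridge regression on many controls behaves like a population ridge regression with a larger penalty (see Dobriban and Wager, 2018). As a result, the curve
\begin{equation}\label{eq:ridge}
\Omega^{\mathrm R}(\tau)=\Var(Y_t)-S'(\Sigma+\tau I)^{-1}S
\end{equation}
can be estimated at rate $\sqrt T$ when $\tau$ is a large multiple of $1+\sqrt{N/T}$. In model \eqref{eq:bench}, this curve is a rational function of degree $r$. We fit it at $2r+1$ points and extrapolate to $\tau=0$. The second factor in $\psi$ is the cost of the extrapolation, and part (b) shows that no method avoids it.

\section{Conclusion}\label{sec:conclusion}

In this paper, we have shown that inference on LP coefficients at the parametric rate does not require the factors to be estimable, or even detectable. With factors of unrestricted strength, it is possible exactly when the number of controls is at most proportional to the sample size. It can then be carried out with an interval that stays valid if the factor model is wrong.

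These results concern coverage and rates. The interval may be conservative, it uses a known bound $C_0$, and Step~1 is a nonconvex problem. The constants grow quickly with the number of folds, and we make no claim about performance at the sample sizes common in macroeconomics. We also hold the lag length fixed. Efficient use of the sample, a growing lag length, and the exact rate under general dynamics when $N/T\to\infty$ remain open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adamek, R., S. Smeekes, and I. Wilms (2024). Local projection inference in high dimensions. \emph{Econometrics Journal} 27, 323--342. arXiv:2209.03218.

Bai, J. and S. Ng (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. \emph{Econometrica} 74, 1133--1150.

Baik, J., G. Ben Arous, and S. P\'ech\'e (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Annals of Probability} 33, 1643--1697.

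Benaych-Georges, F. and R. R. Nadakuditi (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{Journal of Multivariate Analysis} 111, 120--135.

Cha, J. (2026). Local projections inference with high-dimensional covariates without exact sparsity. arXiv:2402.07743.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probability Theory and Related Fields} 143, 1--40.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Volume 1, 317--366. Elsevier.

Dettaa, E. and E. Wang (2024). Sparse VARs do not imply sparse local projections: Robust inference for high-dimensional Granger causality. arXiv:2410.04330.

Dobriban, E. and S. Wager (2018). High-dimensional asymptotics of prediction: Ridge regression and classification. \emph{Annals of Statistics} 46, 247--279.

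Fan, J. and Y. Liao (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. \emph{Journal of the American Statistical Association} 117, 909--924.

Fan, J., Y. Liao, and M. Mincheva (2013). Large covariance estimation by thresholding principal orthogonal complements. \emph{Journal of the Royal Statistical Society B} 75, 603--680.

Gao, J., F. Liu, and B. Peng (2026). Inference for high-dimensional local projection. arXiv:2602.10415.

Golub, G. and W. Kahan (1965). Calculating the singular values and pseudo-inverse of a matrix. \emph{SIAM Journal on Numerical Analysis} 2, 205--224.

Hansen, C. and Y. Liao (2019). The factor-lasso and $k$-step bootstrap approach for inference in high-dimensional economic applications. \emph{Econometric Theory} 35, 465--509.

Hestenes, M. R. and E. Stiefel (1952). Methods of conjugate gradients for solving linear systems. \emph{Journal of Research of the National Bureau of Standards} 49, 409--436.

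Ibragimov, R. and U. K. M\"uller (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{Journal of Business \& Economic Statistics} 28, 453--468.

Jiang, P., Y. Uematsu, and T. Yamagata (2025). Bias correction in factor-augmented regression models with weak factors. arXiv:2509.02066.

Jord\`a, \`O. (2005). Estimation and inference of impulse responses by local projections. \emph{American Economic Review} 95, 161--182.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. \emph{Advances in Neural Information Processing Systems} 31. arXiv:1805.01626.

Liu, L., R. Mukherjee, and J. M. Robins (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. \emph{Statistical Science} 35, 518--539.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

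Nickl, R. and S. van de Geer (2013). Confidence sets in sparse regression. \emph{Annals of Statistics} 41, 2852--2876.

Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. \emph{Journal of Econometrics} 168, 244--258.

Plagborg-M{\o}ller, M. and C. K. Wolf (2021). Local projections and VARs estimate the same impulse responses. \emph{Econometrica} 89, 955--980.

Silverstein, J. W. (1985). The smallest eigenvalue of a large dimensional Wishart matrix. \emph{Annals of Probability} 13, 1364--1368.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.

\endgroup

\section*{Appendix A: Assumptions}

Let $\zeta_t=(Y_t',w_t')'$ and $\Gamma=\E\zeta_t\zeta_t'$. The model may change with $T$, but the constant $C_0\ge1$ is fixed.

\begin{assumption}\label{ass:DGP}
$\zeta_t=\Gamma^{1/2}\xi_t$, where $\xi_t=\sum_{l\ge0}\Psi_l\epsilon_{t+h-l}$ and $\sum_{l\ge0}(1+l)^2\norm{\Psi_l}\le C_0$. The innovations $\epsilon_t$ have mean zero and any finite dimension. Their entries are $\epsilon_{t,i}=\pi_i(\nu_{t,i})$, where the $\nu_{t,i}$ are i.i.d.\ $N(0,1)$ and each $\pi_i$ is twice continuously differentiable with $|\pi_i'|,|\pi_i''|\le C_0$.
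\end{assumption}

\begin{assumption}\label{ass:reg}
$N\le C_0T$, $\max_j\Gamma_{jj}\le C_0$, $\Sigma\succeq I/C_0$ and $\Omega_{22}\ge1/C_0$.
\end{assumption}

\begin{assumption}\label{ass:factor}
$\Sigma=L+D$, where $L$ and $D$ are symmetric, $\operatorname{rank}L\le R$, $D$ has at most $d$ nonzero entries per row, and $I/C_0\preceq D\preceq C_0I$.
\end{assumption}

We check these in Example~\ref{ex:DFM}, for fixed $h$ and $K$ and $N=O(T)$. Suppose that $(f_t',e_t')'$ is a linear process whose innovations and coefficients satisfy the conditions of Assumption~\ref{ass:DGP}, and whose spectral density is bounded below. This holds for uniformly stable Gaussian autoregressions with innovation variances bounded above and below.

Stack the values of this process from $t-K$ to $t+h$ in a vector $s_t$. Its covariance matrix $V_s$ is bounded above and below. We have $\zeta_t=B_\Lambda s_t$ for a matrix $B_\Lambda$ that contains the loadings. The polar decomposition gives $B_\Lambda V_s^{1/2}=\Gamma^{1/2}O$ with $\norm O\le1$. Hence Assumption~\ref{ass:DGP} holds with $\xi_t=OV_s^{-1/2}s_t$ and a constant that does not depend on $\Lambda$. The other two assumptions hold because the rows of $\Lambda$ are bounded and the stacked idiosyncratic covariance matrix is bounded above and below.

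\section*{Appendix B: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

Generic constants $C$ and $c$ may change from line to line. In Lemmas~\ref{lem:conc} and~\ref{lem:pre} they depend only on $C_0$. From there to the end of the proof of Theorem~\ref{thm:length}, they may also depend on $\kappa,R,d,k,J$. In the proof of Theorem~\ref{thm:minimax} they depend only on $r$, and auxiliary symbols are defined anew.

\begin{lemma}\label{lem:conc}
Let the rows of the $n\times p$ matrix $Z$ be consecutive values of $\sum_l\Phi_l\epsilon_{t-l}$, where $\sum_l\norm{\Phi_l}\le a$. For $u\ge0$, with probability at least $1-2e^{-u}$,
\[
\frac1n\norm{Z'Z-\E Z'Z}\le Ca^2\Big(\sqrt{\frac{p+u}n}+\frac{p+u}n\Big).
\]
Moreover, $\norm{\E Z'Z}/n\le C_0^2a^2$.
\end{lemma}

\begin{proof}
The last claim follows from $\Var\epsilon_{t,i}\le C_0^2$, which holds by the Gaussian Poincar\'e inequality. By Young's inequality, the linear map from the innovations to $Z$ has norm at most $a$, with $Z$ measured in the Frobenius norm. For a unit vector $v$, the quantity $\norm{Zv}$ is thus a $C_0a$-Lipschitz function of the $\nu_{t,i}$.

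Let $\mu^2=\E\norm{Zv}^2\le C_0^2a^2n$. The Poincar\'e inequality and Gaussian concentration give $|\norm{Zv}-\mu|\le C_0a(1+\sqrt{2u'})$ with probability at least $1-2e^{-u'}$. On that event,
\[
\big|\norm{Zv}^2-\mu^2\big|\le Ca^2\big(\sqrt{n(1+u')}+1+u'\big).
\]
Take $u'=u+p\log9$ and apply a union bound over a $1/4$-net of the sphere with at most $9^p$ points.
\end{proof}

\begin{lemma}\label{lem:pre}
Under Assumptions~\ref{ass:DGP} and~\ref{ass:reg}, there is a $C_1\ge1$, depending only on $C_0$, such that the event
\[
\mathcal E=\Big\{\hat\Sigma\preceq C_1\Sigma,\quad \Sigma\preceq C_1(I+\hat\Sigma),\quad \norm{\hat\Sigma-\Sigma}_{\max}\le\delta\Big\},\qquad \delta=C_1\sqrt{\log T/T},
\]
has probability tending to one. Let $\kappa\ge\kappa_0:=3C_0^2C_1$. On $\mathcal E$,
\[
I/\kappa\preceq A\preceq C_0C_1(1+\kappa)I,\qquad \norm{M^{1/2}\Sigma^{-1}S}_F\le2\kappa/3 .
\]
\end{lemma}

\begin{proof}
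The vector $\Sigma^{-1/2}w_t$ is the image of $\xi_t$ under a matrix of norm one. Lemma~\ref{lem:conc} with $p=N$ and $u=T$ gives $\hat\Sigma\preceq C\Sigma$. Applied to each pair of controls with $u=3\log T$, it gives the entrywise bound.

For the remaining inequality, let $\mathcal V$ be the span of the eigenvectors of $\Sigma$ with eigenvalues above $\lambda$. Then $\dim\mathcal V\le\tr\Sigma/\lambda\le C_0^2T/\lambda$. Choose $\lambda$ to be a large constant. Lemma~\ref{lem:conc} with $u=\sqrt T$ shows that, with probability tending to one, $v'\hat\Sigma v\ge v'\Sigma v/2$ for all $v\in\mathcal V$. Write any $v$ as $v_1+v_2$ with $v_1\in\mathcal V$ and $v_2\perp\mathcal V$. Since $\norm{\hat\Sigma^{1/2}v_2}^2\le C\lambda\norm v^2$,
\[
\norm{\Sigma^{1/2}v}\le\sqrt2\norm{\hat\Sigma^{1/2}v_1}+\sqrt\lambda\norm v\le\sqrt2\norm{\hat\Sigma^{1/2}v}+C\sqrt\lambda\norm v .
\]
This proves that $\P(\mathcal E)\to1$.

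By construction, $(\hat D+\hat\Sigma)/(1+\kappa)\preceq M\preceq\hat D+\hat\Sigma$. On $\mathcal E$,
\[
\Sigma/(C_0C_1)\preceq\hat D+\hat\Sigma\preceq2C_0^2C_1\Sigma ,
\]
which gives the bounds on $A$. Finally, $\norm{M^{1/2}\Sigma^{-1}S}_F^2\le2C_0^2C_1\tr(S'\Sigma^{-1}S)\le4C_0^3C_1$.
\end{proof}

\begin{lemma}\label{lem:rank}
Suppose in addition that Assumption~\ref{ass:factor} holds. On $\mathcal E$, all but at most $2R+8Rd$ eigenvalues of $A$ lie within $C\delta$ of one.
\end{lemma}

\begin{proof}
Let $E=\hat D-D$. It has at most $2d$ nonzero entries in each row and column. The true pair $(L,D)$ is feasible in Step~1, so $\norm{E-(L-\hat L)}_{\max}\le2\delta$.

Call an entry of $E$ large if its absolute value exceeds $2\delta(2R+1)$. Take a maximal list of large entries $(i_1,j_1),\dots,(i_m,j_m)$ such that $E_{i_aj_b}=0$ whenever $a\ne b$. Their rows are distinct, and so are their columns. Suppose that $m\ge2R+1$. The first $2R+1$ of these rows and columns then give a diagonal submatrix of $E$ whose singular values exceed $2\delta(2R+1)$. The same submatrix of $L-\hat L$ is therefore invertible. This contradicts $\operatorname{rank}(L-\hat L)\le2R$, so $m\le2R$.

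By maximality, every large entry $(i,j)$ satisfies $E_{ij_a}\ne0$ or $E_{i_aj}\ne0$ for some $a$. The large entries are thus covered by at most $4Rd$ rows and $4Rd$ columns. Setting these rows and columns to zero changes $E$ by a matrix of rank at most $8Rd$. What remains has absolute row and column sums, and hence spectral norm, at most $4d(2R+1)\delta$.

Next, at most $R$ eigenvalues of $\Sigma$ exceed $C_0$. Since $\hat\Sigma\preceq C_1\Sigma$, at most $R$ eigenvalues of $\hat D^{-1/2}\hat\Sigma\hat D^{-1/2}$ exceed $C_0^2C_1\le\kappa$. Hence $\operatorname{rank}(M-\hat D)\le R$. It follows that $\Sigma-M=L-E-(M-\hat D)$ is within $C\delta$ of a matrix of rank at most $2R+8Rd$. Because $M\succeq I/C_0$, the same is true of $A-I=M^{-1/2}(\Sigma-M)M^{-1/2}$. Weyl's inequality for singular values completes the proof.
\end{proof}

We now turn to the statistics of a single batch. Let $m=2k+2$, let $\hat V_i$ be the sample second moment matrix of $\xi_t$ in fold $i$, and let $V=\E\xi_t\xi_t'$. Call a function $F(V_1,\dots,V_m)$ \emph{admissible} if it is a sum of at most $C$ terms of the form
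\[
a_0'V_{i_1}B_1V_{i_2}\cdots B_{q-1}V_{i_q}a_1 ,
\]
with distinct indices $i_1,\dots,i_q$, and with vectors $a_0,a_1$ and matrices $B_i$ of norm at most $C$.

On $\mathcal E$, the entries of $\hat\Omega(\eta)$ and $\hat b(\eta)$ are admissible functions of the $\hat V_i$. To see this, let $P=\diag(I_2,M^{-1/2})\Gamma^{1/2}$, so that $(Y_t',\tilde w_t')'=P\xi_t$ and $\norm P^2\le2C_0+\norm A$. Let $\Pi=\diag(0_{2\times2},I_N)$ and $\bar\Theta=(I_2,-\Theta')'$. Step~2 then reads
\begin{gather*}
\bar\Theta_i=(I-\eta_i\Pi P\hat V_iP')\bar\Theta_{i-1},\qquad \hat\Omega=\bar\Theta^{a\prime}P\hat V_{2k+1}P'\bar\Theta^b,\\
\hat b=\tr\big(\bar\Theta^{a\prime}P\hat V_{2k+1}P'\,\Pi\, P\hat V_{2k+2}P'\bar\Theta^b\big).
\end{gather*}
At $(V,\dots,V)$, these functions take the values in \eqref{eq:pop}.

Let $\xi_t^\circ=\sum_{l\le\sqrt T}\Psi_l\epsilon_{t+h-l}$, and let $V_i^\circ$ be its sample second moment matrix in fold $i$. Because of the unused dates, the $V_i^\circ$ are i.i.d. Each is also independent of the training sample and of all earlier folds. Write $\hat F=F(\hat V_1,\dots,\hat V_m)$ and $F^\circ=F(V_1^\circ,\dots,V_m^\circ)$.

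\begin{lemma}\label{lem:clt}
Under Assumptions~\ref{ass:DGP} and~\ref{ass:reg}, $\sup_F|\hat F-F^\circ|=O_p(T^{-1})$, where the supremum is over admissible functions. For each nonrandom admissible $F$,
\[
|\E F^\circ-F(V,\dots,V)|\le C/T,\qquad \sigma^2:=\Var F^\circ\le C/T .
\]
If $\sigma>0$, the total variation distance between the law of $F^\circ$ and $N(\E F^\circ,\sigma^2)$ is at most $CT^{-5/4}/\sigma^2$.
\end{lemma}

\begin{proof}
Note that $n$ is of order $T$ and that $\sum_{l>\sqrt T}\norm{\Psi_l}\le C_0/T$. Apply Lemma~\ref{lem:conc} to $\xi_t^\circ$ and to $\xi_t-\xi_t^\circ$. It shows that $\norm{V_i^\circ}$ has bounded moments of every order, that $\norm{\hat V_i-V_i^\circ}=O_p(T^{-1})$, and that $\norm{\E V_i^\circ-V}\le C/T$. By independence, $\E F^\circ=F(\E V_1^\circ,\dots,\E V_m^\circ)$. The first two claims follow by replacing one argument of $F$ at a time.

Let $Z_i$ have rows $\xi_t^{\circ\prime}$ for $t$ in fold $i$, and let $\bar Z=1+\max_i\norm{Z_i}/\sqrt n$. Each term of $F^\circ$ contains at most $2m$ factors $Z_i/\sqrt n$ or their transposes. The map from the innovations to the $Z_i$ is linear with norm at most $C_0$. Therefore
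\[
\norm{\nabla_\epsilon F^\circ}\le C\bar Z^{2m}n^{-1/2},\qquad \norm{\nabla^2_\epsilon F^\circ}\le C\bar Z^{2m}n^{-1}.
\]

We also need to bound the largest partial derivative. A term that involves fold $i$ equals $a'Z_i'Z_i\tilde a/n$, where the vectors $a$ and $\tilde a$ are independent of $Z_i$ and their norms have bounded moments. Its gradient with respect to $\xi_t^\circ$ is $(a\,\xi_t^{\circ\prime}\tilde a+\tilde a\,\xi_t^{\circ\prime}a)/n$. The norm of this gradient has fourth moment at most $Cn^{-4}$. Summing over $t$ and using $\sum_l\norm{\Psi_l}\le C_0$ gives
\[
\E\max_{t,i}|\partial F^\circ/\partial\epsilon_{t,i}|^4\le Cn^{-3}.
\]

By the chain rule, $\nabla_\nu F^\circ=\diag(\pi')\nabla_\epsilon F^\circ$ and
\[
\nabla_\nu^2F^\circ=\diag(\pi')\,\nabla_\epsilon^2F^\circ\,\diag(\pi')+\diag(\pi''\,\partial F^\circ/\partial\epsilon).
\]
Hence
\[
k_1:=(\E\norm{\nabla_\nu F^\circ}^4)^{1/4}\le CT^{-1/2},\qquad k_2:=(\E\norm{\nabla^2_\nu F^\circ}^4)^{1/4}\le CT^{-3/4}.
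\]
The Poincar\'e inequality gives $\sigma^2\le k_1^2$. For the last claim we use Theorem~2.2 of Chatterjee (2009). It states that a twice continuously differentiable function of finitely many independent standard normal variables, with finite fourth moment, is within total variation distance $2\sqrt5\,k_1k_2/\sigma^2$ of the normal law with the same mean and variance.
\end{proof}

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:cover}:}
Work on $\mathcal E$, fix a sign, and let $X_j=X_j^\pm(\phi)$ at the true $\phi$. This is an admissible function of the moments in batch $j$. Its coefficients are determined by the training sample and batch $0$. Let $X_j^\circ$ be its truncated version. Conditionally on the training sample and batch $0$, the variables $X_1^\circ,\dots,X_J^\circ$ are i.i.d., with some mean $\mu$ and variance $\sigma^2$.

The bias matrix $\mathcal B=\Delta'A\,p_{\hat\eta}(A)^2\Delta$ is positive semidefinite. Since $A\succeq I/\kappa$, we have $\norm{\mathcal B}\le\tr\mathcal B\le\kappa b(\hat\eta)$. As $\Omega_{12}-\phi\Omega_{22}=0$, equation \eqref{eq:pop} and Lemma~\ref{lem:clt} give
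\[
\mu\le\frac{|\mathcal B_{12}-\phi\mathcal B_{22}|}{\sqrt{1+\phi^2}}-\kappa b(\hat\eta)+\frac CT\le\frac CT .
\]
Truncation changes the sample mean and standard deviation by $O_p(T^{-1})$. Outside an event of vanishing probability, a violation of \eqref{eq:accept} therefore implies
\begin{equation}\label{eq:reject}
\bar X^\circ-\mu>t_\alpha s^\circ/\sqrt J+T^{-11/20}/2 .
\end{equation}

If $\sigma^2\le T^{-6/5}$, Chebyshev's inequality bounds the conditional probability of \eqref{eq:reject} by $4T^{-1/10}$. If $\sigma^2>T^{-6/5}$, Lemma~\ref{lem:clt} shows that $(X_1^\circ,\dots,X_J^\circ)$ is within total variation distance $CT^{-1/20}$ of an i.i.d.\ $N(\mu,\sigma^2)$ sample. The conditional probability is then at most $\alpha/2+CT^{-1/20}$. Adding the bounds for the two signs proves the theorem. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:length}:}
Work on $\mathcal E$, where $\norm\Delta_F\le2\kappa$. We first show that
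\begin{equation}\label{eq:minb}
\min_{\eta\in[0,\kappa]^k}b(\eta)=O_p(T^{-1/2}).
\end{equation}

Under (a), take one step size $1/\lambda\le\kappa$ for each exceptional eigenvalue $\lambda$ in Lemma~\ref{lem:rank}. Take one further step size equal to one, and set the rest to zero. Then $p_\eta$ vanishes at the exceptional eigenvalues, and $|p_\eta|\le C\delta$ at the others. Hence $b(\eta)\le C\delta^2=O(\log T/T)$.

Under (b), the bound $M\preceq\kappa\Sigma$ gives $\norm{M^{1/2}(\hat B-\Sigma^{-1}S)}_F^2=O_p(T^{-1/2})$. By Lemma~\ref{lem:pre}, $\Theta_0=M^{1/2}\hat B$ with probability tending to one. Hence $b(0)=\norm{A\Delta}_F^2=O_p(T^{-1/2})$. This proves \eqref{eq:minb}.

In batch $0$, the difference $\hat b(\eta)-b(\eta)$ is a polynomial of degree at most two in each $\eta_i$. By interpolation, its largest absolute value on $[0,\kappa]^k$ is at most $C$ times that on $\{0,\kappa/2,\kappa\}^k$. The latter is $O_p(T^{-1/2})$ by Lemma~\ref{lem:clt}. Together with \eqref{eq:minb}, this gives $b(\hat\eta)=O_p(T^{-1/2})$. Applying Lemma~\ref{lem:clt} to the other batches yields
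\[
\hat\Omega_j=\Omega+O_p(T^{-1/2}),\qquad \hat b_j=O_p(T^{-1/2}),\qquad j=1,\dots,J .
\]
Since $\Omega_{22}\ge1/C_0$ and $|\phi|\le C_0^2$, the claim for $\hat\phi$ follows.

Uniformly in $\varphi\in\R$, we also have
\[
X_j^\pm(\varphi)=\pm\frac{\Omega_{22}(\phi-\varphi)}{\sqrt{1+\varphi^2}}+O_p(T^{-1/2}),\qquad s^\pm(\varphi)=O_p(T^{-1/2}).
\]
Every accepted $\varphi$ thus satisfies $|\varphi-\phi|\le O_p(T^{-1/2})(1+|\phi|+|\varphi-\phi|)$. All accepted values therefore lie within $O_p(T^{-1/2})$ of $\phi$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:minimax}(a):}
Let $Y$ and $W$ be the $T\times2$ and $T\times N$ data matrices. Put $m=N-r$ and $s=16(\sqrt{NT}+T)$. For $j=1,\dots,2r$, define
\[
\hat H_j=\big(WW'+(js-m)I\big)^{-1},\qquad \hat\tau_j=1/\tr\hat H_j,\qquad \hat\Omega^{\mathrm R}_j=\hat\tau_j\,Y'\hat H_jY .
\]
Also set $\hat\tau_0=\infty$ and $\hat\Omega_0^{\mathrm R}=Y'Y/T$. Choose a model in $\mathcal M(N,r,\ell)$ whose curve \eqref{eq:ridge}, denoted $\tilde\Omega^{\mathrm R}$, minimizes $\max_j\norm{\hat\Omega_j^{\mathrm R}-\tilde\Omega^{\mathrm R}(\hat\tau_j)}$ to within $1/T$. Let $\tilde\phi$ be its LP coefficient. Set $\tilde\phi=0$ if one of the matrices to be inverted is not positive definite.

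\emph{Estimation of the curve.} Rotate the factors so that $\Lambda'\Lambda=\diag(\ell_1,\dots,\ell_r)$, and let $\lambda_{Y,i}$ be the columns of $\Lambda_Y$. Then
\begin{equation}\label{eq:rational}
\Omega^{\mathrm R}(\tau)=\Var(Y_t)-\sum_{i=1}^r\frac{\ell_i}{1+\ell_i+\tau}\lambda_{Y,i}\lambda_{Y,i}' .
\end{equation}
Rotating the controls gives $WW'=XX'+EE'$. Here $X$ holds the $r$ coordinates in a subspace that contains the columns of $\Lambda$, and $E$ is a $T\times m$ standard Gaussian matrix independent of $Z=(Y,X)$. Let $\Gamma_Z$ be the covariance matrix of a row of $Z$. Then $\Omega^{\mathrm R}(\tau)$ is the Schur complement of the lower block in $\Gamma_Z+\diag(0,\tau I_r)$.

If $m\ge T$, the singular values of $E$ lie within $2\sqrt T$ of $\sqrt m$ with probability at least $1-2e^{-T/2}$, and the upper bound holds for every $m$ (Davidson and Szarek, 2001, Theorem~II.13). In either case $\norm{EE'-mI}\le s/4$ on this event. The matrix $H_j=(EE'+(js-m)I)^{-1}$ then has eigenvalues between $1/((j+\frac14)s)$ and $1/((j-\frac14)s)$. Since $0\preceq H_j-\hat H_j\preceq H_j$ and this difference has rank at most $r$, we get $\hat\tau_j\tr H_j=1+O(T^{-1})$. For large $T$, therefore,
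\begin{equation}\label{eq:nodes}
|T\hat\tau_j/s-j|\le1/3 .
\end{equation}

By Woodbury's identity, $\hat\Omega_j^{\mathrm R}$ is the Schur complement of the lower block in
\begin{equation}\label{eq:schur}
\hat\tau_jZ'H_jZ+\diag(0,\hat\tau_jI_r).
\end{equation}
Write $Z=Z_0\Gamma_Z^{1/2}$ with $Z_0$ standard Gaussian. Given $E$, the matrix $Z_0'H_jZ_0/\tr H_j$ has mean $I$, and its entries have variance at most $2\norm{H_j}_F^2/(\tr H_j)^2\le C/T$. Thus \eqref{eq:schur} lies between the two matrices $(1\pm\delta_T)[\Gamma_Z+\diag(0,\hat\tau_jI_r)]$, for some $\delta_T=O_p(T^{-1/2})$. Schur complements are monotone and homogeneous, and $\norm{\Omega^{\mathrm R}(\tau)}\le3$. Hence, whatever the $\ell_i$ are,
\[
\max_{0\le j\le2r}\norm{\hat\Omega_j^{\mathrm R}-\Omega^{\mathrm R}(\hat\tau_j)}=O_p(T^{-1/2}).
\]

\emph{Extrapolation.} Let $g(\tau)$ be an entry of $\tilde\Omega^{\mathrm R}(\tau)-\Omega^{\mathrm R}(\tau)$. The true model is a candidate in the minimization, so $g_{\max}:=\max_{0\le j\le 2r}|g(\hat\tau_j)|=O_p(T^{-1/2})$. By \eqref{eq:rational},
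\[
g(\tau)=g(\infty)+\frac{p(\tau)}{q(\tau)},\qquad q(\tau)=\prod_{i=1}^{2r}(1+\ell_i+\tau),\qquad \deg p\le2r-1,
\]
where $\ell_1,\dots,\ell_{2r}\ge\ell$ are the true and the fitted strengths. By \eqref{eq:nodes}, the Lagrange basis polynomials for the nodes $\hat\tau_1,\dots,\hat\tau_{2r}$ are bounded at zero. So $|p(0)|\le Cg_{\max}\,q(\hat\tau_{2r})$, and
\[
|g(0)|\le Cg_{\max}\Big(1+\frac{\hat\tau_{2r}}{1+\ell}\Big)^{2r}\le Cg_{\max}\Big(1+\frac N{T(1+\ell)^2}\Big)^r .
\]
Every model in the class has $I\preceq\Omega^{\mathrm R}(0)=\Omega\preceq3I$. On this set, $\Omega_{12}/\Omega_{22}$ is bounded and Lipschitz, which proves the claim. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:minimax}(b):}
Let $\bar\ell=C_2(1+\ell)$ and $\rho=\bar\ell\sqrt{T/N}$. We choose the constants $C_2\ge1$ and $\varepsilon\in(0,1/324]$ below, depending only on $r$.

If $\rho>\varepsilon$, then $\psi\le CT^{-1/2}$. Fix $\Lambda$ with $\Lambda'\Lambda=\ell I$, set $\Lambda_Y=0$, and let $U$ have diagonal entries $2$ and off-diagonal entry $0$ or $cT^{-1/2}$. The two values of $\phi$ differ by $cT^{-1/2}/2$, and the Kullback--Leibler divergence between the samples is at most $Cc^2$. Le Cam's two-point argument proves the claim in this case.

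From now on, let $\rho\le\varepsilon$, so that $N\ge T$. Put
\[
a^2=\varepsilon\min\{1,T^{-1/2}\rho^{-2r}\},
\]
which is at least $c\psi$.

\emph{Step 1: two families of models.} For $\theta\in\{1,2\}$, let $B_\theta$ be the $(r+1)\times r$ matrix whose entries $(i,i)$ and $(i+1,i)$ equal $\bar\ell^{1/2}$, except that entry $(r+1,r)$ equals $\theta\bar\ell^{1/2}$. Its other entries are zero. Then $c\bar\ell I\preceq B_\theta'B_\theta\preceq9\bar\ell I$. Draw an $N\times r$ standard Gaussian matrix $V$ once, and let
\[
w_t=N^{-1/2}VB_\theta'f_t+e_t,\qquad Y_t=af_{t,1}\iota+u_t ,
\]
where $\iota=(1,1)'$, and $f_t\in\R^{r+1}$, $e_t$ and $u_t$ are independent standard normal vectors.

Suppose that $I/2\preceq V'V/N\preceq2I$, an event whose probability tends to one. Only $r$ directions of $f_t$ enter $w_t$, and the remaining direction can be absorbed in $u_t$. For large $C_2$, the model given $V$ therefore belongs to $\mathcal M(N,r,\ell)$. It has $\Omega=I+q\iota\iota'$ and $\phi=q/(1+q)$, where
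\[
q=a^2\big[(I+B_\theta V'VB_\theta'/N)^{-1}\big]_{11}.
\]
The kernel of $B_\theta'$ is spanned by $(1,-1,\dots,(-1)^{r-1},(-1)^r/\theta)'$. The inverse in the last display is within $C/C_2$ of the projection on this kernel. Hence
\[
\big|q/a^2-(r+\theta^{-2})^{-1}\big|\le C/C_2 .
\]
Fix $C_2$ so large that the values of $\phi$ in the two families are separated by $ca^2$.

Let $P_\theta$ be the law of the data with $V$ integrated out. It suffices to show that the total variation distance between $P_1$ and $P_2$ is at most $1/4$ for large $T$. Indeed, every estimator then errs by at least $ca^2/2$ with probability at least $3/8-o(1)$ in some model of the class.

\emph{Step 2: a sequential description of the data.} The difference between the two entries of $Y_t$ is independent of their sum and of $W$. Its law does not involve $\theta$, so we discard it. Let $F$ have rows $f_t'$. What remains is
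\[
z_0=Y\iota/\sqrt2=Fg_0+\text{noise},\qquad W=N^{-1/2}FB_\theta V'+\text{noise},
\]
where $g_0=(\sqrt2a,0,\dots,0)'$ and all noise entries are independent standard normal.

Given $z_0$, the rows of $F$ are independent and normal, with covariance $Q_0=(I+g_0g_0')^{-1}$ and means $z_{0,t}Q_0g_0$. Multiply $W$ and $F$ on the left by an orthogonal matrix, chosen as a function of $z_0$, that maps $z_0$ to $(\norm{z_0},0,\dots,0)'$. The first row of $F$ becomes $\norm{z_0}Q_0g_0+Q_0^{1/2}\xi_0$, where $\xi_0$ is standard normal and independent of $z_0$. The other rows are i.i.d.\ $N(0,Q_0)$ and independent of $(z_0,\xi_0)$. Written as a column, the first row of $W$ becomes
\[
z_1=Vg_1+\text{noise},\qquad g_1=N^{-1/2}B_\theta'\big(\norm{z_0}Q_0g_0+Q_0^{1/2}\xi_0\big).
\]

Now delete this row and transpose the rest of $W$. Conditionally on $(z_0,\xi_0)$, we are back in the initial situation, with $z_1$ in place of $z_0$ and the roles of $F$ and $V$ exchanged. Repeating the operation maps the data one-to-one, and without reference to $\theta$, to vectors $z_0,\dots,z_{2T-1}$. Their dimensions are $n_{2i}=T-i$ and $n_{2i+1}=N-i$. Given all earlier $z_i$ and $\xi_i$,
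\begin{equation}\label{eq:chain}
\begin{gathered}
z_j\sim N\big(0,(1+v_j)I_{n_j}\big),\qquad v_j=g_j'Q_{j-2}g_j,\qquad Q_j=(Q_{j-2}^{-1}+g_jg_j')^{-1},\\
g_{j+1}=N^{-1/2}B_{(j)}\big(\norm{z_j}Q_jg_j+Q_j^{1/2}\xi_j\big).
\end{gathered}
\end{equation}
Here $Q_{-2}=I_{r+1}$ and $Q_{-1}=I_r$. The matrix $B_{(j)}$ is $B_\theta'$ for even $j$ and $B_\theta$ for odd $j$. Each $\xi_j$ is standard normal and independent of $z_j$ and of all earlier variables. Note that $Q_j\preceq I$.

\emph{Step 3: contraction.} Let $\bar n_j=T$ for even $j$ and $\bar n_j=N$ for odd $j$. Modify \eqref{eq:chain} by replacing $\norm{z_j}$ with $\min\{\norm{z_j},3\bar n_j^{1/2}\}$. Let $P_\theta^*$ be the resulting joint law of all the $z_j$ and $\xi_j$.

Put $\gamma_j=\bar n_j^{1/4}\norm{g_j}$ and $\omega=9\sqrt\rho\le1/2$. Because $(NT)^{1/4}(\bar\ell/N)^{1/2}=\sqrt\rho$, the modified recursion satisfies $\gamma_{j+1}\le\omega(\gamma_j+T^{-1/4}\norm{\xi_j})$. For either $\theta$ and all values of the $z_i$, it follows that
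\begin{equation}\label{eq:decay}
\gamma_j\le\sqrt2\,a\,T^{1/4}\omega^j+T^{-1/4}\Xi_j,\qquad \Xi_j=\sum_{i<j}\omega^{j-i}\norm{\xi_i},\qquad \E\Xi_j^4\le C\omega^4 .
\end{equation}
In particular, $\norm{g_j}\le1/2+T^{-1/2}\Xi_j$. By Markov's inequality and a union bound, all $v_j\le1$ with probability at least $1-C/T$. A chi-squared tail bound then gives $\norm{z_j}^2\le9\bar n_j$ for all $j$, with probability tending to one. The original and modified recursions agree until this inequality fails. The modification therefore changes the law of the data by $o(1)$ in total variation.

Write $v_j^\theta$ for $v_j$ computed under $\theta$, as a function of the earlier $z_i$ and $\xi_i$. The chain rule and the inequality $x-1-\log x\le(x-1)^2/x$ give
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_1^*\,\|\,P_2^*)\le\frac12\sum_{j=0}^{2T-1}\bar n_j\,\E_{P_1^*}(v_j^1-v_j^2)^2 .
\end{equation}
Since $0\le v_j\le\norm{g_j}^2$, the bound \eqref{eq:decay} shows that the terms with $j\ge2r$ sum to at most
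\[
Ca^4T\omega^{8r}+C\omega^4\le Ca^4T\rho^{4r}+C\rho^2\le C\varepsilon^2 .
\]

\emph{Step 4: the first $2r$ terms.} Let $\bar g_j$, $\bar Q_j$, $\bar v_j$ and $\bar\gamma_j$ come from the modified recursion with the same $z_i$, but with every $\xi_i$ set to zero. The matrix $B_\theta$ is bidiagonal. By induction, $\bar g_{2i}$ and $\bar g_{2i+1}$ are supported on the first $i+1$ coordinates, and $\bar Q_{2i}$ and $\bar Q_{2i+1}$ differ from the identity only in the corresponding block. Computing $\bar g_0,\dots,\bar g_{2r-1}$ thus uses only the first $r$ rows of $B_\theta$. Consequently, $\bar v_j$ does not depend on $\theta$ for $j\le2r-1$.

Fix $\theta$ and consider $j\le2r-1$. Let $\Xi=1+\sum_{i<2r}\norm{\xi_i}$ and $\delta_j=\bar n_j^{1/4}\norm{g_j-\bar g_j}$, so that $\delta_0=0$. By \eqref{eq:decay}, $\bar\gamma_j\le T^{1/4}$ and $\gamma_j\le2\Xi T^{1/4}$. Therefore
\begin{align*}
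\norm{Q_j-\bar Q_j}&\le\norm{Q_j^{-1}-\bar Q_j^{-1}}\le3\Xi\,T^{-1/4}\sum_{i\le j}\delta_i,\\
\delta_{j+1}&\le\omega\big(\delta_j+\bar\gamma_j\norm{Q_j-\bar Q_j}+T^{-1/4}\Xi\big).
\end{align*}
Induction gives $\delta_j\le C\omega T^{-1/4}\Xi^j$ and $\norm{Q_j-\bar Q_j}\le C\omega T^{-1/2}\Xi^{j+1}$. Hence
\[
\bar n_j^{1/2}|v_j^\theta-\bar v_j|\le(\gamma_j+\bar\gamma_j)\delta_j+\bar\gamma_j^2\norm{Q_{j-2}-\bar Q_{j-2}}\le C\omega\,\Xi^{2r}.
\]
This holds for both values of $\theta$, and $\Xi$ has bounded moments. The first $2r$ terms in \eqref{eq:KL} thus sum to at most $C\omega^2\le C\varepsilon$.

We conclude that $\mathrm{KL}(P_1^*\,\|\,P_2^*)\le C\varepsilon$, with $C$ not depending on $\varepsilon$. For small $\varepsilon$, Pinsker's inequality bounds the total variation distance between $P_1^*$ and $P_2^*$ by $1/8$. By Step~3, the distance between $P_1$ and $P_2$ is then at most $1/4$ for large $T$, as required. \hfill$\square$

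\end{document}
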